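# Tight Bounds for Hedged Policy Iteration in Long-Term Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision contests model long-term decision problems whose goal is a pairwise preference. Hedged Policy Iteration (HPI) solves them to accuracy $\varepsilon$ in $O(\tau^2\log A/\varepsilon^2)$ iterations, where $\tau$ measures the mixing time and $A$ is the number of actions. We prove that this count is tight in all three parameters. A single contest defeats every sequence of nonnegative learning rates and every way of averaging the iterates, even though one of its outcomes is preferred to all others. We then show that the obstacle is HPI's explicit update. An implicit version, which uses the same policy evaluations, needs only $O\big(\frac{\tau\log A}{\varepsilon}\log\frac{\tau}{\varepsilon}\big)$ of them, for any number of states.

## 1. Introduction

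Pairwise preferences can express goals that no reward function expresses. Colaço Carr et al. (2026) introduced the *Markov decision contest* to study such goals over long horizons. They showed that contests have optimal stationary policies and can be solved in polynomial time. For large problems they proposed Hedged Policy Iteration (HPI), which evaluates the current policy against itself and then takes a Hedge step in every state. After $K$ iterations, its optimality gap is at most $4\tau\sqrt{\log A/K}$.

This guarantee says nothing until $K$ exceeds $\tau^2\log A$, and long-term problems are the ones in which $\tau$ is large. There are reasons to suspect that it is loose. Its proof treats the values in each state as if an adversary chose them, although they come from self-play. And for discounted scalar rewards, the same update with a large learning rate needs only $O(\tau/\varepsilon)$ iterations (Agarwal et al., 2021).

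This paper asks how far the guarantee can be improved. We show three things:

1. **Neither the analysis nor the learning rates can be improved** beyond a constant factor (Section 4). The worst-case gap of HPI is $\Theta(\min\{1,\tau\sqrt{\log A/K}\})$, even if the learning rates and averaging weights are chosen with full knowledge of the contest.
2. **HPI can spend $\Omega(\tau^2\log A)$ iterations almost maximally exploitable** (Section 4). Throughout that time, one deterministic policy beats every iterate by a margin of $1-O(1/\tau)$, where $1$ is the largest possible margin.
3. **An implicit update is quadratically faster** in both $\tau$ and $1/\varepsilon$, up to a logarithm (Section 5). It needs no information beyond what HPI uses.

So the quadratic cost of a long horizon comes from HPI's update rule, and pairwise preferences do not require it.

## 2. Preliminaries

### 2.1 Markov Decision Contests

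A contest has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P$, and a skew-symmetric *preference margin* $M$ on state-action pairs. We write $A=|\mathcal A|$. All contests are unichain and aperiodic, and are scaled so that $|M|\le1$.

We identify a stationary policy with its decision rule $d$. It has an occupancy measure $x^d$, a state-transition matrix $P_d$ acting on functions, and a stationary state distribution $\nu_d$. We write
$$(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad \langle d,Q\rangle(s)=\sum_a d(a|s)Q(s,a).$$
The average margin of $d'$ over $d$ is $\bar M(d',d)=(x^{d'})^{\top}Mx^d$. The *optimality gap* of $d$ is $\max_{d'}\bar M(d',d)$, and $d$ is *optimal* if its gap is zero.

**Definition 2.1.** The **deviation matrix** of $d$ is $H_d=\sum_{t\ge0}(P_d^t-\mathbf 1\nu_d)$. The class $\mathcal C(\tau,A)$ consists of the contests with $A$ actions in which $\|H_df\|_\infty\le\tau\|f\|_\infty$ for all $d$ and $f$.

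This is the parameter $\tau$ used by Colaço Carr et al. We assume $\tau\ge2$ throughout.

### 2.2 Marginal Values and Hedged Policy Iteration

The *cumulant* of $d$ is $c^d=Mx^d$. The *marginal values* $V_M^d$ and $Q_M^d$ are the expected sums of $c^d$ along a trajectory of $d$, started from a state or from a state-action pair. One *evaluation* of $d$ returns $x^d$ and $Q_M^d$.

**Definition 2.2.** A **schedule** is a sequence of numbers $\eta_k\ge0$. **HPI** with this schedule starts from the uniform rule $d_1$ and sets
$$d_{k+1}(a|s)\propto d_k(a|s)\exp\big(\eta_kQ_M^{d_k}(s,a)\big).$$
An **average** of $d_1,\dots,d_K$ is a rule whose occupancy measure is a convex combination of $x^{d_1},\dots,x^{d_K}$.

**Lemma 2.3** (Colaço Carr et al., 2026, Sections 4 and 7). *In every contest in $\mathcal C(\tau,A)$:*

1. *Every convex combination $x$ of occupancy measures is the occupancy measure of the rule $d(a|s)\propto x(s,a)$.*
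2. *$Q_M^d=c^d+PV_M^d$ and $V_M^d=\langle d,Q_M^d\rangle$.*
3. *$\bar M(d',d)=\sum_s\nu_{d'}(s)\langle d'-d,Q_M^d\rangle(s)$.*
4. *For $K\ge\log A$ and a suitable constant schedule, the uniform average of $d_1,\dots,d_K$ has gap at most $4\tau\sqrt{\log A/K}$.*

## 3. Related Work

Table 1 compares our lower bound with the closest earlier bounds of order $1/\sqrt K$. Its columns record:

- *Interaction:* what generates the payoffs.
- *Schedules:* whether the bound covers arbitrary learning-rate sequences.
- *$\log A$ and $\tau$:* whether the bound captures the dependence on that parameter.

**Table 1.** Lower bounds that apply to Hedge in games.

| | Interaction | Schedules | $\log A$ | $\tau$ |
|---|---|:-:|:-:|:-:|
| Klein & Young (2015) | best-response oracle | ✓ | ✓ | ✗ |
| Syrgkanis et al. (2015) | best-responding opponent | ✗ | ✗ | ✗ |
| Chen & Peng (2020) | general-sum self-play | ✗ | ✗ | ✗ |
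| **Theorem 4.1** | symmetric zero-sum self-play | ✓ | ✓ | ✓ |

The closest upper bound is that of Wu et al. (2025), who solve finite-horizon preference games with $O(1/\varepsilon)$ updates. Each update is a proximal step over all occupancy measures, which is a different operation from a policy evaluation. Their bound also depends on the smallest initial occupancy. Appendix A discusses further work and credits the ideas that we borrow.

## 4. A Lower Bound for Every Schedule

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds. For all $\tau\ge2$, $A\ge6$ and $K\ge1$, some contest in $\mathcal C(\tau,A)$ has a deterministic optimal rule $d^*$ such that, for every schedule and every $k\le K$:*

1. *$\bar M(d^*,d_k)\ge c\min\{1,\tau\sqrt{\log A/K}\}$.*
2. *If $K\le c\,\tau^2\log A$, then $\bar M(d^*,d_k)\ge1-C/\tau$.*

*If $A\ge CK$, the contest can be chosen with $O(\sqrt K\log A)$ states, and so that both bounds also hold for state-dependent learning rates.*

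*Proof.* See Appendix B.4. ∎

The contest is fixed before the schedule, so the theorem covers adaptive learning rates and line searches. The same rule $d^*$ beats every iterate, so it also beats every average. With Lemma 2.3(4), this determines the rate.

**Corollary 4.2.** *For $\tau\ge2$, $A\ge6$ and $K\ge1$,*
$$\sup_{\mathcal C(\tau,A)}\ \inf_{\text{schedules}}\ \inf_{\text{averages of }d_1,\dots,d_K}\ \mathrm{gap}\;=\;\Theta\Big(\min\Big\{1,\ \tau\sqrt{\tfrac{\log A}{K}}\Big\}\Big).$$

The idea is as follows. One outcome beats all others by $\varepsilon$, but lasts for a single timestep. The others beat one another cyclically and last for about $\tau$ timesteps. The winner's log-weight grows like $\varepsilon\sum_k\eta_k$. The losers' values oscillate with amplitude $\tau$, which makes the logarithm of their total weight grow like $\tau(\sum_k\eta_k^2)^{1/2}$. By the Cauchy–Schwarz inequality, the winner needs about $\tau^2/\varepsilon^2$ iterations to catch up. We then make HPI pay this cost about $\log A$ times.

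### 4.1 Stretching a Contextual Game

**Definition 4.3.** A **contextual game with winning margin $\delta>0$** has a finite set of contexts, a finite set of outcomes, an outcome $z(s,a)$ for each context $s$ and action $a$, and a skew-symmetric matrix $B$ on outcomes with $|B|\le1$. One outcome $\mathsf w$, the **winner**, is available in every context and satisfies $B(\mathsf w,z)=\delta$ for all $z\ne\mathsf w$.

Let $p^d$ be the distribution of the outcome when the context is uniform and the action is drawn from $d$. *Self-play* with steps $\alpha_k\ge0$ starts from the uniform rule and sets
$$d_{k+1}(a|s)\propto d_k(a|s)\exp\big(\alpha_k(Bp_k)(z(s,a))\big),\qquad p_k=p^{d_k}.$$

**Definition 4.4.** For $1\le h\le1/\delta$, the **$h$-stretch** of the game is the following contest.

- Its states are the contexts and the outcomes $z\ne\mathsf w$. In state $z$, every action has outcome $z$.
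- After outcome $\mathsf w$, the next state is a uniform context. After outcome $z\neq\mathsf w$, it is a uniform context with probability $1/h$, and is $z$ otherwise.
- The margin depends only on outcomes. It equals $B$, except that $M(\mathsf w,z)=-M(z,\mathsf w)=h\delta$ for $z\ne\mathsf w$.

**Lemma 4.5.** *The $h$-stretch has the following properties.*

1. *It belongs to $\mathcal C(2h,A)$.*
2. *For every schedule, the iterates of HPI agree on contexts with self-play for some steps $\alpha_k\ge0$.*
3. *A rule $d^*$ that selects $\mathsf w$ in every context is optimal. For every $d$, with $p=p^d(\mathsf w)$,*
$$\bar M(d^*,d)=h\delta\cdot\frac{h(1-p)}{h(1-p)+p}.$$

*Proof.* See Appendix B.1. ∎

Thus, stretching multiplies the winner's margin by $h$ without helping HPI to find it.

### 4.2 The Hard Game

The game uses universal constants $\beta\in(0,1]$ and $C_0\ge1$, and a universal integer $N\ge2$. They are fixed in the proofs.

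**Directions and menus.** Let $n=4\lceil C_0\sqrt K\rceil$, and let $U\subset\mathbb R^2$ consist of $n$ equally spaced unit vectors. Let $J$ be the rotation by a quarter turn, and let $e_1=(1,0)$. Partition $U$ into *menus* of size $q$. By default $q=4$, and the menus are the squares $\{\pm u,\pm Ju\}$. For the last claim of Theorem 4.1 we take $q=n$, so that $U$ is the only menu.

**Multiplicities.** Let $\mu=\lfloor(A-1)/(5q/4)\rfloor$, and let $L$ be the largest integer with $1+N+\dots+N^{L-1}\le\mu$. Set $\mu_j=N^{L-j}$ for $2\le j\le L$, and $\mu_1=\mu-\sum_{j=2}^L\mu_j$. Then $\mu_j/\mu_i\le N^{-(j-i)}$ for $i<j\le L$.

**Outcomes and contexts.** For $j\le L$, *block* $j$ consists of the outcomes $(j,u)$ for $u\in U$, and a *starter* $(j,\star)$. Block $L+1$ is the winner. The contexts are all $L$-tuples of menus.

In a context, $\mu_j$ actions have outcome $(j,u)$ for each $u$ in the $j$-th menu, and $\mu_jq/4$ actions have outcome $(j,\star)$. The remaining actions have outcome $\mathsf w$. Their number is $\mu_{L+1}\cdot5q/4$ for some $\mu_{L+1}\in(0,1]$.

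**Margins.** An outcome in a higher block beats an outcome in a lower block by $\delta$. Within each block $j\le L$, the margin is the skew-symmetric function given by
$$B_0(u,u')=\beta\langle u,Ju'\rangle,\qquad B_0(u,\star)=\frac{2+\langle u,e_1\rangle}{3}.$$
The directions beat one another cyclically. The starter loses to all of them, but it breaks their symmetry before it dies out.

### 4.3 Energy

Fix any steps $\alpha_k\ge0$. For each block $j$, define
$$\lambda_{j,k}=\alpha_k\,p_k(\text{block }j),\qquad T_{j,k}=\sum_{t<k}\lambda_{j,t},\qquad R_{j,k}=\Big(1+\sum_{t<k}\lambda_{j,t}^2\Big)^{1/2}.$$
For $j\le L$, the score that $(j,z)$ has earned within its block is
$$f_{j,k}(z)=\sum_{t<k}\alpha_t\sum_{z'}B_0(z,z')\,p_t(j,z').$$
The *energy* $\Phi_{j,k}(s)$ is the logarithm of the mean of $e^{f_{j,k}}$ over the actions of block $j$ in context $s$. Set $\Phi_{L+1,k}=0$. Unrolling self-play shows that $d_k$ selects block $j$ in context $s$ with probability
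$$w_{j,k}(s)\propto\mu_j\exp\Big(\Phi_{j,k}(s)+\delta\sum_{i<j}T_{i,k}-\delta\sum_{i>j}T_{i,k}\Big).\tag{1}$$

**Lemma 4.6.** *There are universal constants $\beta$, $C_0$ and $c_0\in(0,1]$, independent of $N$ and $\delta$, such that for all steps, all $j\le L$, all $k\le K$ and all contexts $s$,*
$$c_0R_{j,k}-2\le\Phi_{j,k}(s)\le3R_{j,k}.$$

*Proof.* See Appendix B.2. ∎

A block therefore stays ahead of the higher blocks until $T_{j,k}/R_{j,k}$ is of order $1/\delta$. The proof of the next result shows that no choice of steps can raise this ratio quickly in many blocks at once.

**Proposition 4.7.** *There is a universal $N$ such that, if*
$$\delta\le\delta_0:=\tfrac{c_0}{36}\min\{1,\sqrt{L/K}\},$$
*then $p_k(\mathsf w)\le e^2(1-p_k(\mathsf w))$ for all steps and all $k\le K$.*

*Proof.* See Appendix B.3. ∎

## 5. Implicit Hedged Policy Iteration

The lower bound exploits the fact that HPI updates with the values of the policy it is leaving. Algorithm 1 approximates the values of the policy it is moving to. For a rule $d$ and a function $u:\mathcal S\times\mathcal A\to\mathbb R$, write
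$$d[u](a|s)\propto d(a|s)e^{u(s,a)}.$$

> **Algorithm 1: Implicit HPI**
>
> **Input:** learning rate $\eta$, rounds $K$, inner steps $m$. Let $d_1$ be uniform.
>
> For $k=1,\dots,K$:
> 1. Set $u_0=0$. For $i=1,\dots,m$, evaluate $d_k[u_{i-1}]$ and set $u_i=\eta\,Q_M^{d_k[u_{i-1}]}$.
> 2. Set $\tilde d_k=d_k[u_{m-1}]$ and $d_{k+1}=d_k[u_m]$.
>
> **Return** the uniform average of $\tilde d_1,\dots,\tilde d_K$.

With $m=1$, this is HPI. For every $m$, each state is updated from its own marginal values alone.

### 5.1 A Variance Seminorm

The inner loop converges if $u\mapsto\eta Q_M^{d[u]}$ is a contraction. Standard sup-norm perturbation bounds give a Lipschitz constant of order $\eta\tau^2$, which would leave the cost quadratic in $\tau$. We instead measure $u$ by the variance that it accumulates along a trajectory.

**Definition 5.1.** Fix a rule $d$. Let $\gamma=1-1/\tau$ and $\mathcal G=(I-\gamma P_d)^{-1}$. For a function $f$ on states, let $\|f\|_{\mathcal G}=\big\|\mathcal G|f|\big\|_\infty$. Let $\operatorname{Var}u(s)$ be the variance of $u(s,\cdot)$ under $d(\cdot|s)$. The **variance seminorm** is
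$$\|u\|_*=\max\Big\{\max_{s,a,a'}|u(s,a)-u(s,a')|,\ \ \|\operatorname{Var}u\|_{\mathcal G}^{1/2}\Big\}.$$

**Lemma 5.2.** *In every contest in $\mathcal C(\tau,A)$, if $\|u\|_*,\|u'\|_*\le1/24$, then*
$$\big\|Q_M^{d[u]}\big\|_*\le14\tau,\qquad\big\|Q_M^{d[u]}-Q_M^{d[u']}\big\|_*\le1120\,\tau\,\|u-u'\|_*.$$

*Proof.* See Appendix B.5. ∎

### 5.2 Convergence

**Theorem 5.3.** *In every contest in $\mathcal C(\tau,A)$, Algorithm 1 with $\eta=1/(2240\tau)$ returns a rule whose optimality gap is at most*
$$2240\,\tau\Big(\frac{\log A}{K}+2^{-m}\Big).$$
*Hence $O\big(\frac{\tau\log A}{\varepsilon}\log\frac\tau\varepsilon\big)$ evaluations suffice for gap $\varepsilon\in(0,1]$.*

*Proof.* See Appendix B.6. ∎

The bound involves neither the number of states nor a distribution-mismatch coefficient.

## 6. Conclusion

We determined the worst-case rate of Hedged Policy Iteration. For small $\varepsilon$, it needs $\Theta(\tau^2\log A/\varepsilon^2)$ iterations under its best schedule (Corollary 4.2). An implicit update lowers the number of evaluations to $\tilde O(\tau\log A/\varepsilon)$ (Theorem 5.3).

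The results have limits. We did not optimize constants, and the constant $c$ in Theorem 4.1 is very small. When $A<CK$, the hard contest has $(2K)^{O(\log A)}$ states. Both theorems assume exact evaluations. We do not claim that Algorithm 1 is optimal among all methods that use such evaluations.

## Appendix A. Related Work (Extended)

**The horizon.** Running Hedge on the values of each state goes back to Even-Dar et al. (2009). In adversarial decision processes with bandit feedback, bounds for this approach carried an extra horizon factor. Li and Tsuchiya (2026) removed it by using regularized values. Theorem 4.1 shows that, with ordinary values, the horizon dependence of the statewise analysis is attained even with exact feedback and no adversary.

**The hard game.** The margin between directions is the disc game of Balduzzi et al. (2019). Energy growth in zero-sum learning, including its square-root rate for gradient descent, was studied by Bailey and Piliouras (2018, 2019). The starter resembles the setup action in the fictitious-play lower bounds of Wang (2025) and Abernethy et al. (2026), except that it must work for arbitrary steps.

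**The implicit update.** Solving an implicit step by fixed-point iteration is the idea behind Nemirovski's (2004) prox-method and the clairvoyant updates of Piliouras et al. (2022). The variance seminorm is a Markov-chain analogue of the bounded-mean-oscillation norm, which Tevzadze (2008) used in a contraction argument for quadratic backward equations. Step (b) of Appendix B.5 adapts the total-variance argument of Sobel (1982) and Azar et al. (2013). Our contribution here is Lemma 5.2, which permits learning rates of order $1/\tau$.

## Appendix B. Proofs

### B.1 Proof of Lemma 4.5

**(a)** Every transition distribution dominates $1/h$ times the uniform distribution on contexts. So every $P_d$ is unichain and aperiodic, and $\|P_d^t(s,\cdot)-\nu_d\|_1\le2(1-1/h)^t$. Summing over $t$ proves part 1.

**(b)** Let $D(\mathsf w)=1$, and let $D(z)=h$ for $z\neq\mathsf w$. Visits to contexts cut a trajectory into independent epochs. Each epoch has a single outcome $z\sim p^d$, and its mean length is $D(z)$. So outcome $z$ has long-run frequency $D(z)p^d(z)/Z_d$, where $Z_d=\sum_zD(z)p^d(z)$. This gives the formula in part 3. The formula is nonnegative, so $d^*$ is optimal.

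**(c)** By construction, $D(z)M(z,z')D(z')=h^2B(z,z')$. The cumulant depends only on the outcome, and by (b) it satisfies
$$D(z)c^d(z)=\frac{h^2}{Z_d}(Bp^d)(z).$$
Let $\bar V$ be the mean of $V_M^d$ over contexts. Lemma 2.3(2) gives $V_M^d(z)=hc^d(z)+\bar V$ in each state $z$. So, in a context $s$, with $z=z(s,a)$,
$$Q_M^d(s,a)=\bar V+D(z)c^d(z)=\bar V+\frac{h^2}{Z_d}(Bp^d)(z).$$
This proves part 2, with $\alpha_k=\eta_kh^2/Z_{d_k}$. ∎

### B.2 Proof of Lemma 4.6

Fix the block $j$ and drop it from subscripts. Let $b\ge1$ be a constant, and set $\beta=1/(4b)$. We choose $b$, and then $C_0$, in step (g). Let $\omega=\pi/n$. Since $T_k\le\sqrt K R_k$,
$$\omega\le1/C_0,\qquad\omega T_k\le R_k/C_0.\tag{2}$$

**(a) Scores.** Let
$$\sigma_k=\alpha_kp_k(j,\star),\qquad S_k=\sum_{t<k}\sigma_t,\qquad v_k=\alpha_k\sum_{u\in U}p_k(j,u)\,u.$$
Then $f_k(u)=\frac23S_k+\langle y_k,u\rangle$, where
$$y_1=0,\qquad y_{k+1}=y_k+\beta Jv_k+\tfrac13\sigma_ke_1.\tag{3}$$
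Also, $f_k(\star)\le-\frac13(T_k-S_k)\le0$ and $|f_k|\le T_k$.

Let $\phi_s(y)$ be the logarithm of the mean of $e^{\langle y,u\rangle}$ over the $j$-th menu of $s$. The mean over a square is $\frac12(\cosh\langle y,u\rangle+\cosh\langle y,Ju\rangle)\ge\cosh(|y|/2)$. Every menu is a union of squares, so
$$\log\cosh(|y|/2)\le\phi_s(y)\le|y|.$$
Since $e^{\Phi_k(s)}=\frac15e^{f_k(\star)}+\frac45e^{2S_k/3+\phi_s(y_k)}$,
$$\tfrac12|y_k|-1\le\Phi_k(s)\le\tfrac23S_k+|y_k|.\tag{4}$$

**(b) The starter dies out.** In context $s$, the starter's share of the block's probability is $\frac15e^{f_k(\star)-\Phi_k(s)}$. So, by (a),
$$\tfrac15e^{-2T_k}\lambda_k\le\sigma_k\le\tfrac14e^{-T_k/3}\lambda_k.\tag{5}$$
We have
$$\lambda_te^{-T_t/3}\le\int_{T_t}^{T_{t+1}}e^{-r/3}\,dr+\lambda_t\big(e^{-T_t/3}-e^{-T_{t+1}/3}\big).$$
Summing gives, for $k'<k$,
$$\sum_{k'\le t<k}\sigma_t\le\tfrac14e^{-T_{k'}/3}\Big(3+\max_{k'\le t<k}\lambda_t\Big).\tag{6}$$
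In particular, $S_k\le R_k$.

**(c) The size of $v_k$.** The vector $v_k$ is a nonnegative combination of the gradients $\nabla\phi_s(y_k)$, with total weight $\lambda_k-\sigma_k\in[\frac34\lambda_k,\lambda_k]$. Each $\phi_s$ is convex and $1$-Lipschitz, with $\phi_s(0)=0$ and $\nabla\phi_s(0)=0$. Its Hessian is the covariance of a unit vector, and so has norm at most $1$. Hence $|\nabla\phi_s(y)|\le\min\{1,|y|\}$ and $\langle\nabla\phi_s(y),y\rangle\ge\phi_s(y)$.

Let $\hat y_k=y_k/|y_k|$, with $\hat y_k=e_1$ if $y_k=0$. Let $\psi(r)=r^{-1}\log\cosh(r/2)$ and $\psi(0)=0$. This function is increasing, and
$$|v_k|\le\lambda_k\min\{1,|y_k|\},\qquad\varrho_k:=\langle v_k,\hat y_k\rangle\ge\tfrac34\psi(|y_k|)\lambda_k.\tag{7}$$

**(d) The direction of $v_k$.** We claim that
$$|v_k-\varrho_k\hat y_k|\le\omega\lambda_k.\tag{8}$$
By (7), we may assume that $r=|y_k|>0$. We first show that $p_k(j,u)$ is a nonincreasing function of the angle $\varphi\in[0,\pi]$ between $u$ and $y_k$.

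If $q=n$, it is proportional to $e^{r\cos\varphi}$. If $q=4$, condition on the other $L-1$ menus. The conditional probability of $(j,u)$ is then proportional to
$$F(\varphi)=\frac{e^{r\cos\varphi}}{\kappa+\cosh(r\cos\varphi)+\cosh(r\sin\varphi)},$$
where $\kappa>0$ does not depend on $u$. Differentiating, $-F'(\varphi)$ has the sign of
$$\sin\varphi\,\big(\kappa+e^{-r\cos\varphi}+\cosh(r\sin\varphi)\big)+\cos\varphi\,\sinh(r\sin\varphi).$$
If $-\cos\varphi\le\sin\varphi$, this is nonnegative because $\cosh\ge\sinh$. Otherwise, convexity of $\sinh$ on $[0,\infty)$ gives
$$|\cos\varphi|\sinh(r\sin\varphi)\le\sin\varphi\,\sinh(r|\cos\varphi|)\le\sin\varphi\;e^{-r\cos\varphi},$$
and it is again nonnegative.

Now take any reflection axis of $U$. Of two mirror-image directions, the one on the side of $y_k$ is at least as likely. So $v_k$ lies in every closed half-plane that is bounded by such an axis and contains $y_k$. The axes are spaced by $\pi/n$, so the angle between $v_k$ and $y_k$ is at most $\omega$. This proves (8).

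**(e) The upper bound.** By (3) and (8), $y_{k+1}$ is within $\omega\lambda_k+\sigma_k/3$ of $y_k+\beta\varrho_kJ\hat y_k$. That vector has length $(|y_k|^2+\beta^2\varrho_k^2)^{1/2}$, which is a $1$-Lipschitz function of $|y_k|$. So the errors add: for $k'\le k$,
$$\bigg|\,|y_k|-\Big(|y_{k'}|^2+\beta^2\sum_{k'\le t<k}\varrho_t^2\Big)^{1/2}\bigg|\le\omega T_k+\tfrac13\sum_{k'\le t<k}\sigma_t.\tag{9}$$
With $k'=1$, (2) and (7) give $|y_k|\le2R_k+S_k/3$. By (4), $\Phi_k(s)\le2R_k+S_k\le3R_k$.

**(f) The starter breaks the symmetry.** If $T_k\le b$, then $R_k\le1+b$. In that case (4) gives the lower bound for any $c_0\le1/(1+b)$.

Otherwise, let $k_0\le k$ be the first index with $T_{k_0}>b$, and let $\ell=k_0-1$. By (3) and (7), $|y_{t+1}|\le(1+\beta\lambda_t)|y_t|+\sigma_t/3$. So $|y_t|\le e^{\beta T_t}S_t/3$ by induction. Since $\beta T_\ell\le1/4$,
$$\big|y_\ell-\tfrac13S_\ell e_1\big|\le\beta\sum_{t<\ell}\lambda_t|y_t|\le\tfrac1{12}e^{1/4}S_\ell\le\tfrac19S_\ell.$$
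Hence $|y_\ell|\ge\frac29S_\ell$ and $\langle\hat y_\ell,e_1\rangle\ge\frac12$. By (3) and (8),
$$|y_{k_0}|\ge\langle y_{k_0},\hat y_\ell\rangle\ge\tfrac29S_\ell+\tfrac16\sigma_\ell-\omega\lambda_\ell\ge\tfrac16S_{k_0}-\omega T_{k_0}.$$
The lower bound in (5) gives both
$$S_{k_0}\ge\tfrac15e^{-2b}T_{k_0}\qquad\text{and}\qquad S_{k_0}\ge\tfrac15\int_0^1e^{-2r}dr\ge\tfrac1{12}.$$
We require $C_0\ge60e^{2b}$, so that $\omega T_{k_0}\le S_{k_0}/12$. Since $R_{k_0}\le2T_{k_0}$,
$$|y_{k_0}|\ge\tfrac1{12}S_{k_0}\ge\max\Big\{\tfrac1{144},\ \tfrac1{120}e^{-2b}R_{k_0}\Big\}.\tag{10}$$

**(g) The lower bound.** Let $c_1=\frac34\psi(1/288)$ and $c_2=\min\{c_1\beta,\,e^{-2b}/120\}$. For $k\ge k_0$, define
$$Y_k=\Big(|y_{k_0}|^2+c_1^2\beta^2\sum_{k_0\le t<k}\lambda_t^2\Big)^{1/2}.$$
By (10), $Y_k\ge1/144$ and $Y_k\ge c_2R_k$. Also, $\lambda_t\le4bY_k/c_1$ for $k_0\le t<k$.

We show by induction that $|y_k|\ge Y_k/2$. This is clear for $k=k_0$. If it holds for $k_0\le t<k$, then $\varrho_t\ge c_1\lambda_t$ for those $t$, by (7). So (9), (2) and (6) give
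$$|y_k|\ge Y_k\Big(1-\frac1{C_0c_2}-e^{-b/3}\Big(36+\frac b{3c_1}\Big)\Big).$$
The constant $c_1$ does not depend on $b$. Choose $b$ so that $e^{-b/3}(36+b/(3c_1))\le1/4$, and then set $C_0=\max\{60e^{2b},4/c_2\}$. This completes the induction.

By (4), $\Phi_k(s)\ge c_2R_k/4-1$. The lemma follows with $c_0=\min\{c_2/4,\,1/(1+b)\}$. ∎

### B.3 Proof of Proposition 4.7

Set
$$\theta=c_0/12,\qquad N=\lceil2e^5/(c_0\theta)\rceil,\qquad G=4\max\{1,\sqrt{K/L}\}.$$
Then $\delta G\le c_0/9$. Call a block $i\le L$ *live at $k$* if $T_{i,t}\le GR_{i,t}$ for all $t\le k$.

**(a) A live block suppresses all higher blocks.** We claim that, if $i$ is live at $k\le K$, then in every context
$$w_{j,k}\le\frac{\theta^{j-i}}{R_{i,k}}\,w_{i,k}\quad(i<j\le L),\qquad w_{L+1,k}\le e^2w_{i,k}.\tag{11}$$
Suppose that this holds at all $t<k$. Averaging over contexts gives $\lambda_{j,t}\le\theta^{j-i}\lambda_{i,t}$ and $\lambda_{L+1,t}\le e^2\lambda_{i,t}$. Dropping the index $k$, it follows that
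$$T_j\le\theta^{j-i}T_i,\qquad R_j\le1+\theta R_i\quad(i<j\le L),\qquad T_{L+1}\le e^2T_i.$$
Since $i$ is live, $\delta T_i\le c_0R_i/9$. By (1), for $i<j\le L+1$,
$$\log\frac{w_j}{w_i}=\log\frac{\mu_j}{\mu_i}+\Phi_j-\Phi_i+\delta\Big(T_i+2\sum_{i<l<j}T_l+T_j\Big).$$

For $j=L+1$, the last term is at most $9\delta T_i\le c_0R_i$. Lemma 4.6 then bounds the right-hand side by $2$.

For $j\le L$, the last term is at most $2\delta T_i$. Lemma 4.6 bounds the right-hand side by
$$-(j-i)\log N+3(1+\theta R_i)+2-c_0R_i+\tfrac29c_0R_i\le-(j-i)\log N+5-\tfrac12c_0R_i.$$
Since $e^{-c_0R_i/2}\le2/(c_0R_i)$, the choice of $N$ gives (11).

**(b) Progress within one block.** Let $g_{j,k}=\max\{T_{j,k}/R_{j,k},\,G/2\}$ and $\xi_{j,k}=\lambda_{j,k}/R_{j,k}$. Writing $g$ and $\xi$ for these numbers,
$$\frac{T_{j,k+1}}{R_{j,k+1}}\le\frac{g+\xi}{\sqrt{1+\xi^2}}.$$
The right-hand side is always at most $g+\xi$. It is at most $g$ when $\xi\ge2g/(g^2-1)$. Since $g\ge G/2\ge2$, this threshold is at most $6/G$. Therefore
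$$g_{j,k+1}-g_{j,k}\le\xi_{j,k}\,\mathbf 1\{\xi_{j,k}\le6/G\}.\tag{12}$$

**(c) Progress across blocks.** If $i<j$ are live at $k$, then (11) gives $\xi_{j,k}\le\lambda_{j,k}\le\theta^{j-i}\xi_{i,k}$. So the right-hand sides of (12), summed over the blocks that are live at $k$, total at most
$$\frac6{G(1-\theta)}\le\frac7G.$$

**(d) Some block survives.** If block $j$ is not live at $K$, then $g_j$ rose from $G/2$ to above $G$ during iterations at which $j$ was live. If this happened for all $L$ blocks, (c) would give $LG/2<7K/G$. That contradicts $G^2\ge16K/L$.

So some block $i$ is live at every $k\le K$. Averaging (11) over contexts gives $p_k(\mathsf w)\le e^2p_k(\text{block }i)\le e^2(1-p_k(\mathsf w))$. ∎

### B.4 Proof of Theorem 4.1

**(a)** Take $q=4$. Since $A\ge6$, we have $\mu\ge1$ and $L\ge1$. By the maximality of $L$, $A\le5(\mu+1)\le5N^{L+1}$. So $L=\Theta(\log A)$.

**(b)** Let $h=\tau/2$ and $\delta=\min\{1/h,\delta_0\}$, and take the $h$-stretch of the hard game. By Lemma 4.5 and Proposition 4.7, it lies in $\mathcal C(\tau,A)$, and for every schedule and every $k\le K$,
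$$\bar M(d^*,d_k)\ge\frac h{h+e^2}\,\min\Big\{1,\ \frac{c_0h}{36},\ \frac{c_0h}{36}\sqrt{\frac LK}\Big\}.$$
Since $h\ge1$, this proves part 1.

**(c)** Suppose that $K\le c\tau^2\log A$, with $c$ small enough. Then the third entry of the minimum is at least $1$. If $h\ge36/c_0$, the bound is $h/(h+e^2)\ge1-2e^2/\tau$. If $h<36/c_0$, then $1-C/\tau\le0$ for $C\ge72/c_0$. This proves part 2.

**(d)** If $A\ge CK$ with $C$ large enough, then $5n/4\le\sqrt A$. Take $q=n$. Then $\mu\ge1$ and $\sqrt A\le\mu+1\le N^{L+1}$. So again $L=\Theta(\log A)$, and steps (b) and (c) apply.

This contest has one context and $L(n+1)$ other states. All actions are identical in those other states, so only the learning rate at the context matters. ∎

### B.5 Proof of Lemma 5.2

Write $H=H_d$ and $\nu=\nu_d$. We use the identities $H(I-P_d)=(I-P_d)H=I-\mathbf 1\nu$ and $H\mathbf 1=0$.

**(a) Basic bounds.** The matrix $\mathcal G$ dominates $I$ entrywise, and satisfies $\mathcal G\mathbf 1=\tau\mathbf 1$ and $\nu\mathcal G=\tau\nu$. So
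$$\|f\|_\infty\le\|f\|_{\mathcal G}\le\tau\|f\|_\infty,\qquad|\nu f|\le\|f\|_{\mathcal G}/\tau,\qquad\|u\|_*\le\tau\|u\|_\infty.$$
The last bound uses $\tau\ge2$. The function $\|\cdot\|_*$ is a maximum of seminorms, and it vanishes on constants.

**(b) Total variance.** We claim that
$$\|PHf\|_*\le6\|f\|_{\mathcal G}.\tag{13}$$
Let $\|f\|_{\mathcal G}=1$ and $V=Hf$. Then
$$V=H(I-\gamma P_d)\mathcal Gf=\big(\gamma(I-\mathbf 1\nu)+H/\tau\big)\mathcal Gf,$$
so $\|V\|_\infty\le3$. Thus any two entries of $PV$ differ by at most $6$.

Next, $V-P_dV=f-\nu f$. By Jensen's inequality,
$$\operatorname{Var}(PV)\le P_d(V^2)-(P_dV)^2\le(P_d-I)(V^2)+6|f-\nu f|.$$
Apply $\mathcal G$ to both sides. Since $\mathcal G(P_d-I)=\mathcal GP_d/\tau-I$, the first term contributes at most $9$. By (a), the second contributes at most $12$. As $21\le6^2$, this proves (13).

**(c) Changing the rule.** For $\|u\|_*,\|u'\|_*\le1/2$ and every $Q$,
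$$\big\|\langle d[u]-d[u'],Q\rangle\big\|_{\mathcal G}\le2\|u-u'\|_*\|Q\|_*.\tag{14}$$
To see this, let $u_t=tu+(1-t)u'$. In each state,
$$\langle d[u]-d[u'],Q\rangle=\int_0^1\operatorname{Cov}_{d[u_t]}(u-u',Q)\,dt.$$
Since $d[u_t]\le e^{1/2}d\le2d$, variances under $d[u_t]$ are at most twice those under $d$. So the integral is at most $2(\operatorname{Var}(u-u')\operatorname{Var}Q)^{1/2}$ in absolute value. The Cauchy–Schwarz inequality in each row of $\mathcal G$ gives (14).

**(d) Values of a fixed reward.** Let $\|r\|_\infty\le1$ and $\|u\|_*\le1/24$. Define
$$\rho^u=r^\top x^{d[u]},\qquad V^u=H_{d[u]}\langle d[u],r\rangle,\qquad Q_r^u=r-\rho^u+PV^u.$$
These are linear in $r$, and $V^u=\langle d[u],Q_r^u\rangle$. With $g^u=\langle d[u]-d,Q_r^u\rangle$, the last equation becomes
$$(I-P_d)V^u=\langle d,r\rangle+g^u-\rho^u.$$
Applying $\nu$ and $H$ gives
$$\rho^u=\nu\big(\langle d,r\rangle+g^u\big),\qquad Q_r^u=r+PH\big(\langle d,r\rangle+g^u\big)+\text{constant}.\tag{15}$$
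By (a), (13) and (14), $\|Q_r^u\|_*\le7\tau+12\|u\|_*\|Q_r^u\|_*$. Hence
$$\|Q_r^u\|_*\le14\tau.\tag{16}$$

**(e) Differences for a fixed reward.** Let $\Delta=\|g^u-g^{u'}\|_{\mathcal G}$. By (15), (13) and (a),
$$\|Q_r^u-Q_r^{u'}\|_*\le6\Delta,\qquad|\rho^u-\rho^{u'}|\le\Delta/\tau.$$
Also,
$$g^u-g^{u'}=\langle d[u]-d[u'],Q_r^u\rangle+\langle d[u']-d,Q_r^u-Q_r^{u'}\rangle.$$
So (14) and (16) give $\Delta\le28\tau\|u-u'\|_*+\Delta/2$. Therefore
$$\|Q_r^u-Q_r^{u'}\|_*\le336\tau\|u-u'\|_*,\qquad\|x^{d[u]}-x^{d[u']}\|_1\le56\|u-u'\|_*.\tag{17}$$
The second bound follows by maximizing $|\rho^u-\rho^{u'}|$ over $r$.

**(f) Marginal values.** Let $r=c^{d[u]}$ and $r'=c^{d[u']}$. Both are bounded by $1$. By skew-symmetry, each has zero average under its own rule. So $Q_M^{d[u]}=Q_r^u$ and $Q_M^{d[u']}=Q_{r'}^{u'}$, and the first claim of the lemma is (16).

By (17), $\|r-r'\|_\infty\le56\|u-u'\|_*$. So, by linearity in the reward,
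$$\|Q_r^u-Q_{r'}^{u'}\|_*\le\|Q_r^u-Q_r^{u'}\|_*+\|Q_{r-r'}^{u'}\|_*\le(336+14\cdot56)\,\tau\|u-u'\|_*=1120\,\tau\|u-u'\|_*.$$
∎

### B.6 Proof of Theorem 5.3

**(a)** Fix a round $k$, and use the variance seminorm of $d_k$. By Lemma 5.2, the map $u\mapsto\eta Q_M^{d_k[u]}$ sends the ball of radius $1/24$ into the ball of radius $1/160$, and is $\frac12$-Lipschitz there. So $\|u_i\|_*\le1/160$ for all $i$, and $\|u_m-u_{m-1}\|_*\le2^{1-m}/160$. By (14), in every state,
$$\langle d_{k+1}-\tilde d_k,u_m\rangle\le2\|u_m-u_{m-1}\|_*\|u_m\|_*\le2^{-m}.$$

**(b)** Let $d'$ be any rule. Since $d_{k+1}=d_k[u_m]$, in every state
$$\langle d'-d_{k+1},u_m\rangle=\mathrm{KL}(d'\|d_k)-\mathrm{KL}(d'\|d_{k+1})-\mathrm{KL}(d_{k+1}\|d_k).$$

**(c)** Recall that $u_m=\eta Q_M^{\tilde d_k}$. Add (a) and (b), and sum over $k$. Since $d_1$ is uniform, in every state
$$\sum_{k=1}^K\big\langle d'-\tilde d_k,Q_M^{\tilde d_k}\big\rangle\le\frac{\log A+K2^{-m}}\eta.$$
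Average over states with weights $\nu_{d'}$ and apply Lemma 2.3(3). This gives
$$\frac1K\sum_{k=1}^K\bar M(d',\tilde d_k)\le2240\,\tau\Big(\frac{\log A}K+2^{-m}\Big).$$
The left-hand side is the margin of $d'$ over the returned rule, so the gap bound follows. For gap $\varepsilon$, take $K=\lceil4480\,\tau\log A/\varepsilon\rceil$ and $m=\lceil\log_2(4480\,\tau/\varepsilon)\rceil$. The algorithm then makes $Km$ evaluations. ∎
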